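# LayerCount: A Polynomial-Time Algorithm for Counting Intervention Outcomes and Evaluating Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment splits a Markov equivalence class (MEC) of causal DAGs into interventional classes, one for each possible outcome. Even a single intervention can have exponentially many outcomes, and exact methods for experiment design list them one at a time. We show that listing can be avoided. For every essential graph on $n$ nodes, every family of intervention targets and every integer $j\ge0$, we compute the sum of the $j$-th powers of the class sizes in time $n^{O(j+1)}$. The degrees, the number of targets and the sizes of the targets are unrestricted. This gives polynomial-time algorithms for the number of outcomes, the probability of guessing the true DAG, and the expected number of remaining DAGs. The same decomposition gives the exact expected number of oriented edges. For the worst case, we obtain a polynomial-time approximation scheme for the information gain of an experiment, and prove that no fully polynomial scheme exists unless P = NP.

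## 1 Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence. Interventions reduce the remaining ambiguity, but they must be chosen before their result is known. An experiment is therefore judged by an average or a worst case over its possible outcomes. The usual scores for an outcome are the number of DAGs that remain (He & Geng, 2008) and the number of edges that become oriented (Hauser & Bühlmann, 2014; Ghassami et al., 2018).

AhmadiTeshnizi et al. (2020) called the set of outcomes the *intervention result space*. Their LazyIter algorithm lists it for one single-node target in time $O(2^\Delta(n\Delta+\Delta^3))$, where $\Delta$ is the maximum degree. They built exponential-time design algorithms on it, and left average-case objectives and multi-node targets for future work. Wienöbst et al. (2023) computed the size of any *one* class in polynomial time with the Clique-Picking algorithm, and noted that design methods still face exponentially many classes. Ghassami et al. (2019a) computed the average number of oriented edges by going through the orientations of the edges at the targets. This average can also be estimated by sampling (Ghassami et al., 2018; Sussex et al., 2021). For the number of outcomes or the expected class size, however, plain sampling can have exponential relative variance. Other work treats trees (Ghassami et al., 2019b) and random DAGs (Katz et al., 2019).

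In this paper we compute sums over the whole result space without listing it. Let $M_j$ be the sum of the $j$-th powers of the class sizes. Our contributions are as follows.

- We compute $M_j$ in polynomial time for every fixed $j\ge0$ and every experiment (Theorem 2). Clique-Picking solves the case $j=1$, where the answer does not depend on the experiment. To our knowledge, no general polynomial algorithm was known for any other $j$.
- We evaluate three average-case objectives exactly for every experiment: the probability of a correct guess, the size of the remaining class, and the number of oriented edges (Theorem 3).
- For the minimax size objective of He & Geng and of AhmadiTeshnizi et al., we give an approximation scheme for the information gain. We also show that the largest class size itself is NP-hard to approximate within $2^{n^{1-\varepsilon}}$ (Theorem 4).
- We derive design algorithms, including a bicriteria guarantee for passive minimax design with arbitrary costs and budgets (Proposition 2).

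The idea of rooting a DAG at a clique comes from Clique-Picking. Our new ingredients are an identity that counts each *outcome* once, and a factorization of the size of an outcome along a clique.

Section 2 fixes terminology. Section 3 develops the decomposition, Section 4 gives the algorithm, and Section 5 applies it to experiment design. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Graph Terminology

A UCCG is an undirected connected chordal graph $G=(V,E)$. For $C\subseteq V$, let $N(C)$ be the set of nodes outside $C$ with a neighbor in $C$, and let $\bar C=C\cup N(C)$. An orientation is *valid* if it has no directed cycle and no v-structure. A valid orientation orders every clique linearly. A set is *initial* if it contains the parents of all its nodes. We write $[\cdot]$ for the indicator of a condition.

We use two standard facts (Hauser & Bühlmann, 2012, 2014; Wienöbst et al., 2023).

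**(F1)** In a valid orientation, each connected set $B$ has exactly one source $z$. Every induced path in $B$ that starts at $z$ is directed away from $z$.

It follows that there are two possibilities for $s\in N(B)$. If $s$ has no parent in $B$, then $s\to z$ and $s$ is the source of $B\cup\{s\}$. Otherwise $z$ is the source of $B\cup\{s\}$.

**(F2)** Every clique of a UCCG is initial in some valid orientation. Reordering an initial clique preserves validity.

### 2.2 Causal Model

The MEC of a UCCG $G$ is the set of its valid orientations. An experiment is a family $\mathcal I$ of targets $I\subseteq V$, and observational data are always available. The *color* of a node is $\chi(v)=\{I\in\mathcal I:v\in I\}$. Let $V_c$ be the set of nodes of color $c$. An edge is *cut* if its ends have different colors. Running times exclude the time needed to read $\mathcal I$.

**(F3)** (Hauser & Bühlmann, 2012, Theorems 10 and 18, Propositions 15 and 16.) Two DAGs in an MEC are $\mathcal I$-Markov equivalent if and only if they agree on all cut edges. The union of the DAGs in a class is its $\mathcal I$-essential graph. This graph has no partially directed cycle, no induced $a\to b-c$ and no undirected cut edge. Its chain components are UCCGs. The class consists of the DAGs obtained by orienting these components validly and independently.

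We call the classes *outcomes*, and define
$$M_j=\sum_{\rho\text{ an outcome}}|\rho|^j .$$
For a general essential graph, $M_j$ is the product of its values on the chain components, and edge counts add over the components. It therefore suffices to give algorithms for a UCCG.

## 3 Layerings

We first describe the subproblems.

**Definition 1.** A *piece* is a nonempty connected set $C$ such that $S=N(C)$ is a clique, possibly empty. For $P\subseteq S$, let $\Omega(C,P)$ be the set of valid orientations of $G[\bar C]$ in which $P$ is initial. Orientations that differ only inside $P$ are identified. Put $\Omega(C)=\Omega(C,S)$. An *outcome of $C$* is a class of $\Omega(C)$ under agreement on the cut edges inside $C$.

The outcomes of the piece $V$ are those of the experiment.

An orientation $D\in\Omega(C,P)$ *matches* an outcome $\rho$ of $C$ if it agrees with $\rho$ on every cut edge that has an end in $C$. It is *active* if some edge points from $C$ to $S$. Let $e_\rho(P)$ be the number of members of $\Omega(C,P)$ that match $\rho$, and put
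$$w_\rho(P)=e_\rho(P)-[P\ne S]\;|S\setminus P|!\;e_\rho(S). \tag{1}$$
Thus $w_\rho(S)=e_\rho(S)=|\rho|$. For $P\neq S$, the number $w_\rho(P)$ counts the active matching orientations.

**Lemma 1.** *Let $D\in\Omega(C,P)$, and let $T$ be the set of nodes of $S$ with a parent in $C$.*

*(a) $T$ is a final segment of the order on $S$.*

*(b) Each outcome $\rho$ of $C$ has a color $\chi(\rho)$ with the following property. If $D$ matches $\rho$, then the source of $C$ and all nodes of $T$ have color $\chi(\rho)$.*

For a nonempty clique $X$, call a component $C$ of $G-X$ *full* if $N(C)=X$. Define
$$\beta(X)=1-\#\{\text{full components of }G-X\},\qquad \mathcal X=\{X:\beta(X)\ne0\}.$$
These are the familiar clique and separator multiplicities of a chordal graph, which also appear in its standard imset (Studený, 2005).

**Lemma 2.** *We have $\sum_X\beta(X)=1$. The family $\mathcal X$ has fewer than $2n$ members, contains all maximal cliques, and is computable in polynomial time.*

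A clique $X$ with $S\subsetneq X\subseteq\bar C$ *fits* an outcome $\rho$ of $C$ if it is initial in at least one member of $\rho$. Many cliques may fit the same outcome. The weights $\beta$ cancel this overcounting, whatever the experiment.

**Theorem 1.** *For every outcome $\rho$ of every piece, $\sum_{X\text{ fits }\rho}\beta(X)=1$.*

Now fix a piece $C$ and a clique $X$ with $S\subsetneq X\subseteq\bar C$. Let $C_1,\dots,C_m$ be the components of $G[C\setminus X]$. They are pieces, with nonempty boundaries $S_t=N(C_t)\subseteq X$.

**Definition 2.** A *layering* is a chain $S=Q_0\subsetneq Q_1\subsetneq\dots\subsetneq Q_r=X$ in which each layer $Q_a\setminus Q_{a-1}$ has a single color $c_a$, and consecutive layers have different colors.

A member of $\Omega(C)$ in which $X$ is initial consists of an order of $X\setminus S$ and a member of each $\Omega(C_t)$. Two orders agree on the cut edges exactly when their maximal monochromatic runs form the same sequence of sets. Hence the outcomes $\rho$ that $X$ fits correspond bijectively to the choices of a layering and an outcome $\rho_t$ of each $C_t$. Under this correspondence, $\chi(\rho)=c_1$.

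To find $|\rho|$, we must also count the members of $\rho$ in which $X$ is not initial. The next lemma describes them.

**Lemma 3.** *For $P\subseteq S$, restriction gives a bijection between $\Omega(C,P)$ and the following data, where $S_{t_0}$ stands for $P$:*

1. *indices $t_1,\dots,t_k$, with $k\ge0$ and $P\subsetneq S_{t_1}\subsetneq\dots\subsetneq S_{t_k}$;*
2. *an active member of $\Omega(C_{t_h},S_{t_{h-1}})$ for each $h=1,\dots,k$;*
3. *a member of $\Omega(C_t)$ for every other index $t$;*
4. *an order of $X\setminus S_{t_k}$.*

*Each $S_{t_h}$ is a prefix of the resulting order on $X$.*

For $P\subsetneq Q\subseteq X$, define the following sum over sequences of indices, again with $S_{t_0}=P$ and $k\geq 0$:
$$F_c(P,Q)=\sum_{P\subsetneq S_{t_1}\subsetneq\dots\subsetneq S_{t_k}\subseteq Q}|Q\setminus S_{t_k}|!\ \prod_{h=1}^k\,[\chi(\rho_{t_h})=c]\,\frac{w_{\rho_{t_h}}(S_{t_{h-1}})}{|\rho_{t_h}|}.$$

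**Proposition 1.** *Let $\rho$ correspond to the layering $(Q_a)$ and the outcomes $(\rho_t)$. If $P\subseteq S$ and $S\setminus P\subseteq V_{c_1}$, then*
$$e_\rho(P)=\prod_{t=1}^m|\rho_t|\cdot F_{c_1}(P,Q_1)\cdot\prod_{a=2}^rF_{c_a}(Q_{a-1},Q_a).$$

For example, let $G$ consist of the triangles $123$ and $234$, and intervene on node $1$. The clique $123$ has four layerings, which give outcomes of sizes $6,2,1,1$. The cliques $234$ and $23$ have weights $1$ and $-1$, and each fits only the outcome of size $6$. Hence $M_j=6^j+2^j+2$.

## 4 Computing Power Sums of Class Sizes

**Theorem 2 (main result).** *For every essential graph on $n$ nodes, every family $\mathcal I$ and every integer $j\ge0$, the number $M_j$ can be computed deterministically in time $n^{O(j+1)}$.*

Write $M_j(C)$ for the power sum over the outcomes of a piece $C$. For $j=0$, Theorem 1 gives the recursion
$$M_0(C)=\sum_{X\in\mathcal X:\ S\subsetneq X\subseteq\bar C}\beta(X)\cdot\#\{\text{layerings}\}\cdot\prod_tM_0(C_t).$$
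If all targets are single nodes and $k$ of them lie in $X\setminus S$, the number of layerings is $k!\,(k+1)^{|X\setminus S|-k}$.

For larger $j$, a piece must pass more information upward. Bold letters denote $j$-tuples, and their sizes and inclusions are taken coordinatewise. For tuples with $P_i\subseteq S$ and $S\setminus P_i\subseteq V_c$, let
$$W_{C,c}(\mathbf P)=\sum_{\rho:\ \chi(\rho)=c}\ \prod_{i=1}^jw_\rho(P_i).$$
Then $M_j(C)=\sum_cW_{C,c}(S,\dots,S)$. The function $W_{C,c}$ can have exponentially many arguments, but it has a short description. Let $\mathcal X(C)=\{Y\in\mathcal X:Y\subseteq\bar C\}$.

**Definition 3.** A *table* for a function $f$ on these tuples is an array $T$ such that
$$f(\mathbf P)=\sum_{\mathbf Y\in\mathcal X(C)^j}T(\mathbf Y,|\mathbf P|)\,[\mathbf P\subseteq\mathbf Y].$$

A table has $n^{O(j)}$ entries. To build one, fix $X\in\mathcal X$ as in Section 3. Regard the $\rho_t$ as independent random outcomes with probabilities $|\rho_t|^j/M_j(C_t)$, and put
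$$\Phi_c(\mathbf P,Q)=\mathbb E\prod_{i=1}^jF_c(P_i,Q).$$
The factors $F$ for different layers involve disjoint sets of indices $t$, so they are independent. Proposition 1 therefore gives
$$\sum_{\substack{\rho:\ X\text{ fits }\rho\\ \chi(\rho)=c}}\ \prod_ie_\rho(P_i)=\prod_tM_j(C_t)\sum_{\substack{\text{layerings}\\c_1=c}}\Phi_c(\mathbf P,Q_1)\prod_{a\ge2}\Phi_{c_a}\big((Q_{a-1},\dots,Q_{a-1}),Q_a\big). \tag{2}$$

The next two lemmas evaluate one layer and then sum over the layerings. Both assume that tables for the functions $W_{C_t,c}$ are given.

**Lemma 4.** *In $n^{O(j+1)}$ arithmetic operations one can compute coefficients $\varphi_c$ such that*
$$\Phi_c(\mathbf P,Q)=\sum_{\mathbf Y,\mathbf Z}\varphi_c(\mathbf Y,\mathbf Z,|\mathbf P|,|Q|)\prod_i[P_i\subseteq Y_i][Z_i\subseteq Q] \tag{3}$$
*whenever $P_i\subsetneq Q\subseteq X$ and $Q\setminus P_i\subseteq V_c$ for all $i$. Each pair $(Y_i,Z_i)$ is either the "unused" pair $(X,\emptyset)$, or satisfies $Y_i\in\mathcal X(C)$, $Z_i\in\{S_1,\dots,S_m\}$ and $Y_i\cap X\subseteq Z_i$. If all pairs are unused, the coefficient is $\prod_i|Q\setminus P_i|!$.*

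**Lemma 5.** *A table for (2) can be computed in $n^{O(j+1)}$ arithmetic operations.*

Algorithm 1 combines these steps.

> **Algorithm 1: LayerCount**
>
> **Input:** UCCG $G$, family $\mathcal I$, integer $j\ge0$. **Output:** $M_j$.
>
> 1. Compute the colors, $\mathcal X$ and $\beta$.
> 2. List $V$ and the components of $G-X$ for all $X\in\mathcal X$, in order of increasing size.
> 3. For each listed piece $C$ and each color $c$:
>    - for each $X\in\mathcal X$ with $N(C)\subsetneq X\subseteq\bar C$, compute a table for (2);
>    - add these tables with weights $\beta(X)$;
>    - apply (1) in each coordinate to obtain a table for $W_{C,c}$.
> 4. Return $\sum_cW_{V,c}(\emptyset,\dots,\emptyset)$.

## 5 Experiment Design

For average-case objectives we take the true DAG to be uniform on its MEC, as Ghassami et al. (2018) do.

**Theorem 3.** *For every essential graph and every experiment, the following can be computed exactly in deterministic polynomial time:*

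*(a) the probability that an optimal guess made after the experiment equals the true DAG;*

*(b) the expected number of remaining DAGs;*

*(c) the expected number of oriented edges.*

For the worst case, let $s(\mathcal I)$ be the size of the largest outcome. Minimizing it is the same as maximizing the *worst-case information gain*
$$H(\mathcal I)=\log\big(M_1/s(\mathcal I)\big).$$

**Theorem 4.** *Fix $0<\varepsilon<1$.*

*(a) A value between $(1-\varepsilon)H(\mathcal I)$ and $H(\mathcal I)$ can be computed in time $n^{O(1/\varepsilon)}$.*

*(b) Approximating $s(\mathcal I)$ on essential graphs within a factor $2^{n^{1-\varepsilon}}$ is NP-hard. Unless P = NP, $H(\mathcal I)$ has no fully polynomial approximation scheme. Both statements hold when $\mathcal I$ has only one target, and also when all its targets are single nodes.*

The proof of (a) uses $M_j$ with $j=\lceil1/\varepsilon\rceil$. So, unless P = NP, the running time in Theorem 2 cannot be made polynomial in both $n$ and $j$.

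### 5.1 Active Learning

By (F3), our algorithms also apply to the interventional essential graph left by earlier experiments. Suppose the next experiment is chosen from a list of polynomial length, such as all batches of a fixed number of targets of bounded size. Evaluating each candidate finds, in polynomial time, an optimal one for each objective in Theorem 3 and a $(1-\varepsilon)$-optimal one for $H$.

### 5.2 Passive Learning

Now suppose we are given a list of allowed targets with positive costs, and must choose a whole family in advance. The expected number of oriented edges is monotone and submodular in the family (Ghassami et al., 2018; Sussex et al., 2021). For unit costs, Theorem 3 therefore makes the known greedy $(1-1/e)$-approximation deterministic and polynomial on all graphs.

For the minimax size objective, we run the greedy rule on $M_j$. At each step we add the target that decreases $M_j$ the most per unit cost.

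**Proposition 2.** *Let $b>0$, $r\ge2$ and $0<\varepsilon<1$ be given. Suppose some family of allowed targets has cost at most $b$ and satisfies $s(\mathcal I)\le M_1/r$. For fixed $\varepsilon$, one can find in polynomial time a family of cost at most $b\,(1+\frac2\varepsilon\ln r)$ that satisfies $s(\mathcal I)\le M_1/r^{1-\varepsilon}$.*

The overhead in cost depends only on $\varepsilon$ and the desired reduction factor $r$.

## 6 Conclusion

Every fixed power sum over the intervention result space can be computed in polynomial time, for arbitrary graphs and experiments. This makes three average-case objectives exactly computable and gives an approximation scheme for the worst-case information gain. These results do not give exact optimization over exponentially many designs. The running times have not been optimized, and we report no experiments. A natural next question is how well $H$ can be maximized without exceeding the budget.

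## A Appendices

### A.1 Proof of Lemma 1

(a) Suppose $s\to s'$ with $s\in T$ and $s'\in S\setminus T$. By (F1), $s'$ is the source of $C\cup\{s'\}$. So it has a directed path to a parent of $s$ in $C$, which closes a cycle.

(b) Fix $D^\circ\in\rho$, and let $\chi(\rho)$ be the color of its source in $C$. Let $B$ be $C$, or $C\cup\{s\}$ with $s\in T$. Take an induced path in $B$ between the sources of $B$ in $D$ and in $D^\circ$. By (F1), the two orientations disagree on every edge of this path. Each such edge has an end in $C$, so none is cut, and the two sources have the same color.

For $B=C$, this shows that the source $z$ of $C$ in $D$ has color $\chi(\rho)$. For $B=C\cup\{s\}$, the two sources are $z$ and $s$, so $s$ has that color too. ∎

### A.2 Proof of Lemma 2

Build $G$ along a perfect elimination ordering, each time adding a node $v$ whose neighborhood is a nonempty clique $K$. For a single node the sum is $1$.

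Consider an old clique $Y$. If $K\not\subseteq Y$, then $v$ joins the component containing $K\setminus Y$ and does not change its neighborhood. If $K\subseteq Y$, then $\{v\}$ is a new component, which is full exactly when $Y=K$.

A new clique has the form $Y\cup\{v\}$ with $Y\subseteq K$. It has exactly one full component if $Y\ne K$, namely the one containing $K\setminus Y$. It has none if $Y=K$.

So each step lowers $\beta(K)$ by one, sets $\beta(K\cup\{v\})=1$, and creates no other nonzero value or change. This gives the sum, the size bound and the algorithm.

Finally, by (F2) and (F1), a full component of $G-X$ contains a node adjacent to all of $X$. Hence maximal cliques have $\beta=1$. ∎

### A.3 Proof of Theorem 1

We use induction on $|C|$. With the order of $S$ fixed, $\rho$ is an interventional class of $G[\bar C]$: restrict the targets to $\bar C$ and add each node of $S$ as a target. So (F3) applies.

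Choose a chain component $A\subseteq C$ that receives no edge from $C\setminus A$. It is monochromatic. By (F2) and (F3), each node of $A$ is the source of $C$ in some member of $\rho$. By (F1), each node of $A$ is therefore adjacent to all of $S$.

Let $B_1,\dots,B_\ell$ be the components of $G[C\setminus A]$. In every member of $\rho$, all edges between $N(B_t)$ and $B_t$ point into $B_t$. By (F1), $N(B_t)$ is the parent set of the source of $B_t$, so it is a clique and $B_t$ is a piece. Any valid orientation of $G[A]$ can be combined with any members of the sets $\Omega(B_t)$. Hence $\rho$ is the product of the MEC of $G[A]$ and one outcome $\rho_t$ of each $B_t$.

Let $J=\{t:S\subseteq N(B_t)\}$. The fitting cliques are of two kinds.

*Cliques inside $S\cup A$.* By (F2), these are all the sets $S\cup Y$ with $Y$ a nonempty clique of $G[A]$. A full component of $G-(S\cup Y)$ lies in $C$.

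If $N(B_t)\subseteq S\cup Y$, then $B_t$ is itself a component. Otherwise, since $N(B_t)$ is a clique, $B_t$ attaches to exactly one component of $G[A\setminus Y]$ and gives it no new neighbor in $S\cup Y$. As $A$ is completely joined to $S$, we get
$$\beta(S\cup Y)=\beta_{G[A]}(Y)-\#\{t:N(B_t)=S\cup Y\}.$$
Every $N(B_t)$ meets $A$, because $C$ is connected. By Lemma 2 for $G[A]$, these cliques contribute $1-|J|$ in total.

*Cliques that meet some $B_t$.* Such a clique $X$ lies in $\bar B_t$, which forces $t\in J$. Being initial, it contains the source of $B_t$, and hence $N(B_t)$. So $X$ fits $\rho_t$.

Conversely, let $t\in J$ and let $X$ fit $\rho_t$. Orienting $A$ with $N(B_t)\cap A$ initial shows that $X$ fits $\rho$. By induction, these cliques contribute $1$ for each $t\in J$.

The two contributions add up to $1$. ∎

### A.4 Proof of Lemma 3

Let $D\in\Omega(C,P)$. Call $t$ active if some edge points from $C_t$ to $S_t$. In that case, by Lemma 1(a), the last node of $S_t$ has a parent $y\in C_t$. Every earlier node of $X$ is adjacent to $y$, since there is no v-structure. So $S_t$ is a prefix of the order on $X$. Since $P$ is initial, we have $P\subsetneq S_t$.

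Let $t\ne u$ be active with $S_t\subseteq S_u$. The last node of $S_t$ has a parent in $C_t$, so it has none in $C_u$. By Lemma 1(a), no node of $S_t$ has a parent in $C_u$. Hence $S_t\ne S_u$, and $S_t$ is initial in $\bar C_u$. Thus $D$ gives data of the stated form, and these data determine $D$.

Conversely, the data order $X$ by concatenation. By (F2), each $\bar C_t$ is then validly oriented. A directed cycle in a chordal graph yields a directed triangle. Every triangle lies in $X$ or in some $\bar C_t$, so the orientation is acyclic.

A node of $C_t$ has all its parents in $\bar C_t$. A node of $S_{t_h}\setminus S_{t_{h-1}}$ has all its parents in $\bar C_{t_h}$. Every other node has all its parents in $X$. So there is no v-structure. The set $P$ is initial by construction. ∎

### A.5 Proof of Proposition 1

In this proof, replace $Q_0$ by $P$. The first layer is still monochromatic. An orientation $D\in\Omega(C,P)$ matches $\rho$ exactly when every $Q_a$ is a prefix of its order on $X$ and each restriction to $\bar C_t$ matches $\rho_t$.

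Let $t$ be active in such a $D$. By Lemma 3, $Q_{a-1}\subsetneq S_t\subseteq Q_a$ for a unique $a$. By Lemma 1, the nodes of $S_t$ with a parent in $C_t$ form a final segment of color $\chi(\rho_t)$. Hence $\chi(\rho_t)=c_a$.

This segment avoids $Q_{a-1}$. For $a=1$ the reason is that $P$ is initial. For $a>1$ the reason is that the last node of $Q_{a-1}$ has a different color. So $Q_{a-1}$ is initial in $\bar C_t$.

Consequently, $D$ is specified by a member of $\rho_t$ for each inactive $t$, together with these choices for each layer $a$:

- the chain of active indices in that layer;
- for each index in the chain, an active matching orientation in which the preceding set is initial, where the set preceding the first index is $Q_{a-1}$;
- an order of the rest of the layer.

Conversely, any such choices order $X$ with all $Q_a$ as prefixes. By (F2) and Lemma 3, they give one orientation that matches $\rho$. After we factor out $\prod_t|\rho_t|$, the choices in layer $a$ have total weight $F_{c_a}(Q_{a-1},Q_a)$. ∎

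### A.6 Proof of Lemma 4

Write $p_i=|P_i|$ and $q=|Q|$. Expand $\prod_iF_c(P_i,Q)$ as a sum over $j$-tuples of chains. Fix such a tuple, and an index $t$ used by at least one chain. Let $E_i$ be the set preceding $S_t$ in chain $i$ if that chain uses $t$, and let $E_i=S_t$ otherwise.

The factors involving $\rho_t$ have expectation $W_{C_t,c}(\mathbf E)/M_j(C_t)$, and these expectations multiply over $t$. Since $S_t\setminus E_i\subseteq V_c$, we may substitute the table of $W_{C_t,c}$. Each resulting term selects a tuple $\mathbf Y^t$ for every used index $t$.

Suppose chain $i$ is nonempty, with first index $t$ and last index $u$. Apart from their sizes, it depends on $P_i$ and $Q$ only through the conditions
$$P_i\subsetneq S_t,\qquad P_i\subseteq Y^t_i,\qquad S_u\subseteq Q.$$
We have $Y_i^t\cap X\subseteq\bar C_t\cap X=S_t$. So, given the second condition, the first can be replaced by $p_i<|S_t|$. Put $(Y_i,Z_i)=(Y_i^t,S_u)$. For an empty chain use the pair $(X,\emptyset)$. Collecting terms gives (3) with the stated properties.

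To compute the coefficients, fix $\mathbf p$ and process the indices in order of nondecreasing $|S_t|$. The state is $(\mathbf Y,\mathbf Z)$, and all pairs start unused. At index $t$, either skip $t$, or choose $\mathbf Y^t$ and a nonempty set $J$ of chains that use $t$. In the latter case:

- for unused $i\in J$, require $p_i<|S_t|$, take $|E_i|=p_i$, and set $Y_i=Y^t_i$;
- for used $i\in J$, require $Z_i\subsetneq S_t$ and $Z_i\subseteq Y_i^t$, and take $|E_i|=|Z_i|$;
- for $i\notin J$, require $S_t\subseteq Y_i^t$, and take $|E_i|=|S_t|$.

Multiply the weight by the table entry at $(\mathbf Y^t,|\mathbf E|)$ divided by $M_j(C_t)$, and set $Z_i=S_t$ for $i\in J$. At the end, multiply by $(q-|Z_i|)!$ for each used $i$ and by $(q-p_i)!$ for each unused $i$. There are $n^{O(j+1)}$ states and transitions in all. ∎

### A.7 Proof of Lemma 5

**Plain layers.** For a set $B$ and colors $c,c'$, consider the ordered partitions of $B$ into nonempty monochromatic blocks $B_1,\dots,B_r$, with $r\ge0$, such that consecutive entries of
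$$c,\ \chi(B_1),\ \dots,\ \chi(B_r),\ c'$$
differ. Let $\Gamma(B,c,c')$ be the sum of $\prod_a(|B_a|!)^j$ over these partitions. It depends on $B$ only through the number of nodes of each color.

We compute $\Gamma$ by the classical inclusion–exclusion for words without equal neighbors. Put $u(0)=1$ and $h_0(z)=1$, and define
$$u(b)=-\sum_{i=1}^b\binom bi(i!)^j\,u(b-i),\qquad h_b(z)=-z\sum_{i=1}^b\binom{b-1}{i-1}u(i)\,h_{b-i}(z).$$
Thus $u(b)$ sums the weights of the ordered partitions of a $b$-set, with a factor $-1$ per block. The polynomial $h_b$ sums over unordered partitions, with a factor $-z\,u(i)$ for each part of size $i$.

Write each of the $r+1$ inequalities as $1-[\text{equal}]$ and expand. Each term joins consecutive entries into groups. The terms that join everything contribute $-u(|B|)\,[c=c']\,[B\subseteq V_c]$.

In every other term, the nodes joined to the left end form a set $B'\subseteq V_c$, and those joined to the right end form a disjoint set $B''\subseteq V_{c'}$. For fixed $B'$ and $B''$, these terms contribute
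$$u(|B'|)\,u(|B''|)\sum_kk!\cdot\Big(\text{coefficient of }z^k\text{ in }\prod_{\text{colors }d}h_{|V_d\cap B\setminus(B'\cup B'')|}(z)\Big).$$
Here $k$ is the number of inner groups. Only the sizes of $B'$ and $B''$ matter, so $\Gamma$ is computable in polynomial time.

**Anchors.** Fix $c$ and $|\mathbf P|$, and substitute (3) for every factor $\Phi$ in (2). Call a layer other than the first *plain* if its chosen term has only unused pairs. A plain layer of size $b$ has weight $(b!)^j$.

Describe each remaining layer $Q\subsetneq Q'$ by an *anchor* $\alpha$. The anchor records the color $c_\alpha$, the chosen $(\mathbf Y,\mathbf Z)$, and the sizes $q_\alpha=|Q|<q'_\alpha=|Q'|$. Its weight is the corresponding coefficient $\varphi$.

For a layer other than the first, put
$$L_\alpha=X\cap\bigcap_iY_i,\qquad U_\alpha=\bigcup_iZ_i.$$
Some pair is used, so $L_\alpha\subseteq U_\alpha$ by Lemma 4. The indicators in (3) then say exactly that
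$$Q\subseteq L_\alpha\subseteq U_\alpha\subseteq Q'. \tag{4}$$
For the first layer, put $L_\alpha=S$ and $U_\alpha=S\cup\bigcup_iZ_i$. Its conditions are (4) with $Q=S$, together with the factor $[\mathbf P\subseteq\mathbf Y]$.

Discard the anchors with $U_\alpha\setminus L_\alpha\not\subseteq V_{c_\alpha}$. Add a terminal anchor of weight $1$, with a new color, $L=X$ and $q=|X|$.

Now fix the sequence of anchors. By (4), consecutive anchors $\alpha,\gamma$ must satisfy $U_\alpha\subseteq L_\gamma$. A compatible layering is obtained by splitting each set $L_\gamma\setminus U_\alpha$, independently of the others, into three parts:

1. $q'_\alpha-|U_\alpha|$ nodes of color $c_\alpha$, which finish the layer of $\alpha$;
2. $|L_\gamma|-q_\gamma$ nodes of color $c_\gamma$, which begin the layer of $\gamma$;
3. the remaining set $B$, which is divided into plain layers.

Let $g(\alpha,\gamma)$ be the number of choices of the first two parts, multiplied by $\Gamma(B,c_\alpha,c_\gamma)$. The color counts of $B$ do not depend on these choices. Put $g(\alpha,\gamma)=0$ if $U_\alpha\not\subseteq L_\gamma$ or if no choice exists.

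The sum in (2) is now a sum over paths from a first-layer anchor to the terminal anchor, with node weights $\varphi$ and arc weights $g$. No arc enters a first-layer anchor. Every arc of nonzero weight satisfies $q_\alpha<q'_\alpha\le q_\gamma$, so the graph is acyclic. It has $n^{O(j+1)}$ nodes, and dynamic programming gives the path sum from each first-layer anchor. Grouping these sums by $\mathbf Y$ and multiplying by $\prod_tM_j(C_t)$ gives the table. ∎

### A.8 Proof of Theorem 2

Algorithm 1 lists $O(n^2)$ pieces. Since $S\subseteq X$, each $C_t$ is a component of $G-X$. It is smaller than $C$, so its tables are available when $C$ is processed.

By Theorem 1, adding the tables for (2) with weights $\beta(X)$ gives a table for $\sum_{\chi(\rho)=c}\prod_ie_\rho(P_i)$.

To apply (1) in coordinate $i$, set $P_i=S$ in the table, multiply by the factor that depends on $|P_i|$, and subtract the result from the original table. The difference is again a table. Indeed, by (F1) and (F2) there is a maximal clique $X_0$ with $S\subsetneq X_0\subseteq\bar C$, and the constant $1$ equals $[P_i\subseteq X_0]$. So the algorithm is correct. By Lemmas 4 and 5, it uses $n^{O(j+1)}$ arithmetic operations.

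It remains to bound the numbers. The factor $\prod_tM_j(C_t)$ clears all denominators. Each table entry for $C$ is then a sum of at most $2^{\mathrm{poly}(n,j)}$ products. Each product consists of one table entry for each $C_t$ and an integer of absolute value at most $2^{\mathrm{poly}(n,j)}$. Since $\sum_t|C_t|<|C|$, induction bounds the bit length by $|C|\cdot\mathrm{poly}(n,j)$. The intermediate values are path sums of polynomial depth, whose denominators divide a polynomially bounded power of $\prod_tM_j(C_t)$. They also have polynomial bit length. ∎

### A.9 Proof of Theorem 3

Outcome $\rho$ has probability $|\rho|/M_1$, and given $\rho$ the true DAG is uniform on it. So (a) equals $M_0/M_1$ and (b) equals $M_2/M_1$.

For (c), we characterize the undirected edges. Choo & Shiragur (2023) give a related description for single-node targets. In a valid orientation $D$, the parents of a node form a clique, so all its other parents are parents of its last parent. By induction, a node $v$ and its ancestors form a directed path $x_1\to\dots\to x_\ell=v$.

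**Lemma 6.** *An edge $x_i\to v$ is undirected in the $\mathcal I$-essential graph of $D$ if and only if there is $h\le i$ such that $x_h,\dots,x_\ell$ have the same color and $pa(x_h)\subseteq N(v)$.*

*Proof.* Suppose the edge lies in a chain component $A$. The source of $A$ is some $x_h$ with $h\le i$. By (F3), the directed path from $x_h$ to $v$ stays in $A$, the set $A$ is monochromatic, and the parents of $x_h$ are parents of every node of $A$.

Conversely, let $B=\{x_h,\dots,x_\ell\}$ and $P=pa(x_h)$. By (F1), every edge entering $B$ comes from $P$. The set $P\cup\{v\}$ is a clique. By (F2), we can reorient $G[P\cup B]$ validly so that it starts with $P$ in its old order, followed by $v$.

Only edges inside $B$ change, and none of them is cut. All parent sets remain cliques. No cycle arises, because no directed path leaves $B$ and returns to it. The new DAG lies in the same outcome and contains $v\to x_i$. ∎

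Fix $v$, and scan $x_1,\dots,x_{\ell-1}$ with a counter that starts switched off. At a node $x$, do the following.

1. If $\chi(x)\ne\chi(v)$, switch the counter off.
2. Otherwise, if the counter is off and $pa(x)\subseteq N(v)$, switch it on with value $0$.
3. If the counter is now on and $x\in N(v)$, add one.

By Lemma 6, the final value is the number of edges into $v$ that remain undirected, where "off" counts as $0$.

For a listed piece $C\ni v$ and a counter state $\sigma$, let $f(C,\sigma)$ be the sum over $\Omega(C)$ of the final value, when the proper ancestors of $v$ in $C$ are scanned from state $\sigma$. Apply Theorem 1 to the family of all singletons, whose outcomes are single DAGs. It shows that $f(C,\sigma)$ is the $\beta$-weighted sum, over $X$, of the same sum restricted to orientations with $X$ initial.

Fix $X$. The parents of a node of $X\setminus S$ are $S$ and its predecessors in $X\setminus S$. If $v\in X$, the scan reads the order of $X\setminus S$ until it reaches $v$. If $v\in C_t$, it reads this order through the last node of $S_t$, and then continues in $C_t$.

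Give each node of $X\setminus S$ one of eight types. The type records whether the node has color $\chi(v)$, whether it is adjacent to $v$, and whether it lies in $\{v\}$ or $S_t$, respectively. The scan depends only on the sequence of types. Dynamic programming over the counter state and the number of used nodes of each type therefore counts, in polynomial time, the orders that lead to each state $\sigma'$.

Multiply each count by the value of $\sigma'$ if $v\in X$, and by $f(C_t,\sigma')$ if $v\in C_t$. Multiply also by $M_1(C_u)$ for every component $C_u$ that does not contain $v$. Summing gives the restricted sum for $X$.

The expected number of undirected edges is the sum over $v$ of $f(V,\text{off})/M_1$. ∎

### A.10 Proof of Theorem 4

(a) Write $s=s(\mathcal I)$ and $\pi_j=M_j/M_1^j$. For $j\geq1$ we have $s^j\le M_j\le s^{j-1}M_1$. This gives the standard comparison between Rényi entropy and min-entropy:
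$$(s/M_1)^j\le\pi_j\le(s/M_1)^{j-1}. \tag{5}$$
So $-\frac1j\log\pi_j$ lies between $(1-\frac1j)H$ and $H$. Take $j=\lceil1/\varepsilon\rceil$ and apply Theorem 2.

(b) We reduce from Balanced Complete Bipartite Subgraph (Garey & Johnson, 1979, problem GT24). The input is a bipartite graph with sides $A,B$ and an integer $k$. The question is whether the graph contains $K_{k,k}$. We may assume that $|A|=|B|=m$, that $m$ is large, and that $2\le k\le m$. Put $\tau=m^5$ and $\lambda=\frac{2k-1}{2k+1}$.

**Construction.** Take a clique $X\supseteq A$ with $2m$ nodes. For $a\in A$, let $S_a=\{a\}$. For $b\in B$, let $S_b$ be an $m$-subset of $X$ whose intersection with $A$ is the neighborhood of $b$.

For each $g\in A\cup B$, add a gadget $C_g$ and join it completely to $S_g$. The gadget consists of a clique $Z$ with $\mu_g$ nodes, a path $y_1,\dots,y_{\nu_g}$, and an edge from $y_1$ to one node $z\in Z$. The sizes are
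$$\nu_a=(2k+1)\tau^2,\qquad\nu_b=(2k+1)\tau,\qquad\mu_g=\lambda\nu_g.$$
The resulting graph is a UCCG of polynomial size.

Intervene on the nodes $y_1$ of all gadgets. These nodes are pairwise nonadjacent, so one joint target cuts the same edges as separate single-node targets. Call a gadget *on* if $z\to y_1$, and *off* otherwise. An outcome determines which gadgets are on.

**One gadget.** The set $\Omega(C_g)$ has $\mu!$ members that are on and $\nu(\mu-1)!$ that are off. The ratio of these numbers is $\lambda$.

Now let $P\subsetneq S_g$, $K=S_g\setminus P$ and $d=|K|$. The members of $\Omega(C_g,P)$ are the valid orientations of $G[K\cup C_g]$. Apply Lemma 3 to this graph and the clique $K\cup\{z\}$. The two components, $Z\setminus\{z\}$ and the path, have the same boundary, so at most one is active.

- If $Z\setminus\{z\}$ is active, then $K\cup Z$ is initial, and its order determines the orientation. There are at most $(\mu+d)!$ such orientations, and all are on.
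- There are at most $(\mu-1)!\,\nu\,(d+2)!$ other orientations. Indeed, without $Z\setminus\{z\}$ the graph has $\nu$ maximal cliques, each of size $d+2$. One of them is initial, by Theorem 1 for single DAGs, since only maximal cliques have $\beta>0$. Its order determines the remaining edges of this smaller graph.

Put $R_g(d)=(\mu_g+d)!/\mu_g!$, so that $R_g(d)\ge\tau\,d!$. Put $\eta=2(m+2)^2/\tau$. For a given state, on or off, the number of active members of $\Omega(C_g,P)$ divided by the number of members of $\Omega(C_g)$ in that state is at most
$$\big([g\text{ is on}]+\eta\big)\,R_g(d). \tag{6}$$

**Upper bound.** Fix the gadgets that are on. Suppose $x$ of them are in $A$ and $y$ are in $B$, and that these span $e$ edges of the input graph. Put
$$\Pi=\prod_g\nu_g(\mu_g-1)!,\qquad\Lambda=R_a(1)\,R_b(m-1)\,m!.$$
Count the DAGs with these states by Lemma 3, and factor out $\Pi\lambda^{x+y}$. The possible chains are the empty chain, the chains $(a)$ and $(b)$, and the chains $(a,b)$ for input edges $ab$. By (6), their contributions are bounded as follows.

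- All chains $(a,b)$ together contribute at most $\Lambda(e+3\eta m^2)$.
- Each chain $(b)$ contributes at most $2R_b(m)\,m!\le4\Lambda/\tau$.
- Each chain $(a)$, and the empty chain, contributes at most $2R_a(1)\,(2m-1)!\le2\Lambda(2m/\tau)^{m-1}$.

So every outcome with these states has size at most
$$\Pi\Lambda\big(e\lambda^{x+y}+O(1/m)\big).$$

Let $\theta=k^2\lambda^{2k}$, and note that $k^2/15\le\theta\le m^2$. Over the nonnegative integers, $x\lambda^x$ increases up to $x=k$ and then decreases. Its values at $k\pm1$ are $1-1/(2k^2\pm k)$ times its maximum.

We always have $e\le xy$. If the input contains no $K_{k,k}$, we also have $e\le k^2-1$ when $x=y=k$. In that case $e\lambda^{x+y}\le(1-\frac1{3k^2})\theta$ for all $x,y$. Therefore
$$s(\mathcal I)\le\Pi\Lambda\big(\theta-\tfrac1{45}+O(1/m)\big).$$

**Lower bound.** Suppose the input contains $K_{k,k}$. Consider the DAGs in which all edges between $S_g$ and $y_1$ point to $y_1$, the $2k$ chosen gadgets have $z\to y_1\to y_2$, and all other gadgets have $y_2\to y_1\to z$. These DAGs lie in one outcome.

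An inactive gadget has $\mu!$ such orientations if it is on, and $(\nu-1)(\mu-1)!$ if it is off. An active gadget that is on has at least $(\mu+d)!-d!\,\mu!\ge(1-\eta)R_g(d)\,\mu!$ of them. The $k^2$ chains $(a,b)$ in the chosen subgraph give
$$s(\mathcal I)\ge\Pi\Lambda\,\theta\,(1-1/\tau)^{2m}(1-\eta)^2\ge\Pi\Lambda\big(\theta-O(1/m)\big).$$

**The gap.** The two cases differ by a factor $1+\Omega(m^{-2})$. Since $M_1$ is computable in polynomial time and $H\le\log n!$, a fully polynomial scheme for $H$ would distinguish them.

Finally, let $n_0$ be the number of nodes in the construction, and take $n_0^{\ell}$ disjoint copies. The largest outcome size is multiplicative over the copies, so the gap becomes $\exp(\Omega(n_0^{\ell}/m^2))$. For a sufficiently large constant $\ell=\ell(\varepsilon)$, this exceeds $2^{2n^{1-\varepsilon}}$, where $n=n_0^{\ell+1}$. ∎

### A.11 Proof of Proposition 2

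Discard the targets of cost above $b$. Let $j=\lceil2/\varepsilon\rceil$ and $\pi^*=r^{1-j}$. Run the greedy rule until $\pi_j\le2\pi^*$, computing each value by Theorem 2.

The number $\pi_j$ is the probability that $j$ independent uniform DAGs agree on all cut edges. A family separates such a tuple exactly when one of its targets does, so the usual greedy covering argument applies.

By (5), the assumed family has $\pi_j\le\pi^*$. Hence at every step, some target in that family decreases $\pi_j$ by at least $(\pi_j-\pi^*)/b$ per unit cost. After a total cost $x$, we therefore have $\pi_j-\pi^*\le e^{-x/b}$.

Before the last step, $\pi_j-\pi^*>\pi^*$, so $x<b(j-1)\ln r\le\frac{2b}{\varepsilon}\ln r$. The last step costs at most $b$. At termination, (5) gives
$$(s/M_1)^j\le2r^{1-j}\le r^{2-j},$$
and so $s\le M_1/r^{1-\varepsilon}$. ∎
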